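\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\Jor}{J^{\mathrm{or}}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\tO}{\widetilde O}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
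\newcommand{\distr}{\stackrel{{\mathcal L}}{\longrightarrow}}
\newcommand{\proofbegin}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Efficient drift estimation for an affine two factor model\\[1mm]
with an unobserved volatility factor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62F12, 62M05, 60J60.}
\footnote{\textit{Key words and phrases\/}: affine process, Feller condition, local asymptotic mixed normality, local time, null recurrent hidden Markov model, adaptive estimation.}

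\begin{abstract}
An Ornstein--Uhlenbeck type process whose variance is an unobserved Cox--Ingersoll--Ross process is sampled with step $\Delta\to0$ on $[0,T]$. We find the exact asymptotic information about its drift above, at and below the Feller boundary. One explicit estimator attains the bound in all three regimes without using the parameters of the volatility. Not observing the volatility costs no information if the Feller condition holds, and a positive fraction of it otherwise. In the latter case the rate is faster than $\sqrt T$ by a power of $\Delta$. The drift can then be estimated efficiently even on a fixed time interval, precisely on the event that the volatility has reached zero, and the information is an integral against its local time.
\end{abstract}

\section{Introduction}

Our subject is the affine two factor model
\begin{align}\label{model}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sqrt{Y_t}\,\dd L_t,\\
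\dd X_t=(m-\theta X_t)\,\dd t+\sqrt{Y_t}\,\dd B_t,
\end{cases}\qquad t\geq0,
\end{align}
driven by independent standard Wiener processes $L$ and $B$, in the subcritical case $a,b,\theta>0$, $m\in\RR$. The Cox--Ingersoll--Ross (CIR) process $Y$ stays positive under the Feller condition $a\geq1/2$, and reaches zero if $a<1/2$.

Barczy, D\"oring, Li and Pap \cite{BDLP} studied two estimators of $\vt:=(m,\theta)^\top$ from a continuous record on $[0,T]$. Their maximum likelihood estimator (MLE) uses both coordinates, and they proved its asymptotic normality for $a>1/2$. They left the case $a=1/2$ open \cite[Remark 5.3]{BDLP}, and for $a<1/2$ their likelihood is not available. Their least squares estimator (LSE) uses only $X$ and converges at rate $\sqrt T$ for every $a>0$, but it is not efficient. In applications $X$ is sampled discretely, $Y$ is not seen, and the Feller condition may well fail. This raises three questions. How much information about $\vt$ do such data carry? How much is lost because $Y$ is hidden? Can what remains be extracted without knowing $a$ and $b$?

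We answer these questions for observations $X_\Delta,X_{2\Delta},\dots,X_{n\Delta}$ with $\Delta\to0$ and $T=n\Delta$. The experiment is locally asymptotically normal, or mixed normal if $T$ is fixed, with the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
 & horizon & optimal rate & loss from not observing $Y$\\
\hline
$a>1/2$ & $T\to\infty$ & $\sqrt T$ & none\\
$a=1/2$ & $T/\log(1/\Delta)\to\infty$ & $\sqrt{T\log(1/\Delta)}$ & none\\
$a<1/2$ & $T\to\infty$ or $T$ fixed & $\sqrt{T\Delta^{2a-1}}$ & a fraction in $(0,1)$\\
\hline
\end{tabular}
\end{center}
The lost fraction depends only on $a$. It tends to $0$ as $a\uparrow1/2$ and to $1/2$ as $a\downarrow0$. One estimator, which involves neither $a$ nor $b$, is efficient in every row and yields confidence regions from $X$ alone. For $a>1/2$ it has the limit law of the MLE of \cite{BDLP}. For $a\leq1/2$ it converges faster than the LSE. For $a\ne1/2$ no relation between $\Delta$ and $T$ is required. For fixed $T$ the estimator is consistent on the event that $Y$ reaches zero before $T$, and no estimator is consistent on the complement.

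The continuous record theory of \cite{BDLP} was extended to least squares estimation in general two factor diffusions by Bolyog and Pap \cite{BP}. For an observed CIR process, the role of the boundary in likelihood inference goes back to Overbeck \cite{Ove} and Ben Alaya and Kebaier \cite{BK}. Local asymptotic normality for its high frequency samples was proved by Ben Alaya, Kebaier and Tran \cite{BKT}, and under the strict Feller condition by Ning \cite{Ning}. That estimated weights can replace a slowly varying variance bounded away from zero at no cost is a familiar principle, see Xu and Phillips \cite{XP}; our first row is in that spirit.

The main contribution is the third row, for which we know of no earlier efficiency theory. There the information comes from the vanishing proportion of sampling intervals on which $Y$ has order $\Delta$. On these intervals $Y$ changes by its own size from one observation to the next, so it cannot be estimated consistently. After rescaling one sees a hidden Markov model whose signal is a null recurrent squared Bessel process. The likelihood theory of Bickel, Ritov and Ryd\'en \cite{BRR} and the conditional ergodic theory of van Handel \cite{vH} assume an invariant probability measure and do not apply. We prove the required forgetting property under the infinite invariant measure in Proposition \ref{Pro_forget}.

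Several of our tools are borrowed. Doubling the signal to study a filter appears in Kleptsyna and Veretennikov \cite{KV}, and conditioning two copies on their unordered values to obtain an Ising model is used by Sheffield \cite{She}. Adaptation through symmetry follows Stone \cite{Sto}. We estimate the score by the criterion of Cox \cite{Cox} and Hyv\"arinen \cite{Hyv}, which Feng, Kao, Xu and Samworth \cite{FKXS} apply to regression with independent errors, and we analyse it through the unbiased risk identity of Stein \cite{Ste}.

The paper is organized as follows. Section \ref{S_pre} contains moment bounds and introduces the boundary model. Section \ref{S_est} defines the estimator. Section \ref{S_lln} proves a law of large numbers, and Section \ref{S_score} shows that the score is approximately a sum of local terms. Section \ref{S_cons} deals with consistency. The main results are Theorems \ref{Thm_LAMN}, \ref{Thm_main} and \ref{Thm_cost} in Sections \ref{S_LAMN} and \ref{S_main}. The Appendix lists the known facts about squared Bessel processes that we use.

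We do not treat correlated $L$ and $B$, nor the case $a=1/2$ with $\Delta$ exponentially small in $T$.

\section{Preliminaries}\label{S_pre}

Throughout, $X_0=x_0$ is non-random and $Y$ is stationary. Thus $Y$ is reversible and $Y_t$ has the Gamma distribution with shape $2a$ and rate $2b$. We extend $Y$ and $B$ to negative times, put $X_t:=x_0$ for $t<0$, and let $(\cF_t)$ be the filtration generated by $Y$ and the increments of $B$. Let $\Delta=\Delta_n\to0$, $t_i:=i\Delta$ and $T:=n\Delta$. We always assume one of the following:
\begin{itemize}
\item[(L)] $T\to\infty$, and $\log(1/\Delta)=o(T)$ in case $a=1/2$;
\item[(F)] $T$ is fixed and $a<1/2$.
\end{itemize}
Put
\[
N:=T\ \text{ if } a>\tfrac12,\qquad N:=T\log(1/\Delta)\ \text{ if } a=\tfrac12,\qquad N:=T\Delta^{2a-1}\ \text{ if } a<\tfrac12 .
\]
Bounds are meant for large $n$, and constants $C$ do not depend on $n$ or $i$. We write $\tO(c_n)$ for a quantity which is $\OP(N^\eta c_n)$ for every $\eta>0$.

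Solving the second equation of \eqref{model} gives the exact regression
\begin{equation}\label{reg}
U_i:=\frac{X_{t_i}-X_{t_{i-1}}}{\Delta}=\gamma^\top Z_i+\ve_i,\qquad
Z_i:=\begin{bmatrix}1\\-X_{t_{i-1}}\end{bmatrix},\qquad
\gamma:=\frac{1-\ee^{-\theta\Delta}}{\theta\Delta}\,\vt,
\end{equation}
where $\ve_i:=\Delta^{-1}\int_{t_{i-1}}^{t_i}\ee^{-\theta(t_i-s)}\sqrt{Y_s}\,\dd B_s$. The map $\vt\mapsto\gamma$ tends to the identity locally uniformly, together with its derivative. With $y_s:=Y_{\Delta s}/\Delta$, a CIR process with parameters $(a,b\Delta)$, we have
\[
\ve_i=\sqrt{v_i}\,\xi_i,\qquad v_i:=\int_{i-1}^i\ee^{-2\theta\Delta(i-s)}y_s\,\dd s,
\]
where the $\xi_i$ are independent standard normal variables, independent of $Y$. Define
\begin{gather*}
\zeta_i:=\frac{\ve_i}{v_i},\qquad \psi_i:=\EE(\zeta_i\mid\ve_1,\dots,\ve_n),\qquad S_n:=\frac1{\sqrt N}\sum_{i=1}^nZ_i\psi_i,\\
q(y):=\frac1{1+y},\qquad \omega_i:=\frac1{1+\sum_{|j|\leq2}\ve_{i+j}^2},\qquad
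W_i:=1+\sum_{1\leq j<i}\frac{\Delta^2\ve_j^2}{(1+t_i-t_j)^2}.
\end{gather*}

The signs $s_i$ of the $\ve_i$ are independent, symmetric, and independent of $\cG:=\sigma(Y,|\ve_j|:j\in\ZZ)$. We call $\sum_is_ib_i$ a \emph{sign martingale} if each $b_i$ is measurable with respect to $\cG$ and the signs $s_j$, $j<i$. Its terms are orthogonal when they are square-integrable. Since $s_i\psi_i$ is a function of $|\ve_1|,\dots,|\ve_n|$, the sum $S_n$ is of this type. Moreover, $X_{t_{i-1}}$ is a bounded non-random term plus $\sum_{1\leq j<i}(1-\gamma_2\Delta)^{i-1-j}\Delta\ve_j$, so that
\begin{equation}\label{ZW}
\EE(\|Z_i\|^2\mid\cG)\leq CW_i .
\end{equation}

We say that a sequence $(R_i)$ is \emph{of order $q$} if, for some fixed $k$, the conditional $L^{6/5}$ norm of $R_i$ given $\cF_{t_{i-k}}$ is at most $Cq(y_{i-k})$. By part (i) of the next lemma, $k$ can then be increased.

\begin{Lem}\label{Lem_mom}
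Fix $k\in\NN$, $p\geq1$ and a polynomial $H$.
\begin{enumerate}
\item[\rm(i)] Given $\cF_{t_i}$, the $L^p$ norm of $\sup_{0\leq s\leq k}|y_{i+s}-\ee^{-b\Delta s}y_i|$ is at most $C\sqrt{1+y_i}$. The $L^p$ norms of $\sup_{0\leq s\leq k}q(y_{i+s})$ and of $1/v_{i+1},\dots,1/v_{i+k}$ are at most $Cq(y_i)$.
\item[\rm(ii)] We have $\EE(|X_t|^p\mid Y_t)\leq C(1+Y_t)^p$, $\EE(W_{i+1}^p\mid Y_{t_i})\leq C(1+Y_{t_i})^p$ and $\max_{i\leq n}\|Z_i\|=\tO(1)$.
\item[\rm(iii)] The sequences $\omega_i$, $\zeta_i^2$, $1/v_i$, $\int_{i-1}^iq(y_s)\,\dd s$ and $\omega_{i-3}^2\ve_i^2$ are of order $q$, as are their shifts. If $(R_i)$ is of order $q$, then
\begin{gather}
\EE\bigl[(\|Z_i\|+W_i)^p|R_i|\bigr]\leq CN/n,\label{mom1}\\
\EE\Bigl[\sup_{|t-t_i|\leq k\Delta}|H(X_t)-H(X_{t_i})|\,|R_i|\Bigr]\leq C\sqrt\Delta\,N/n.\label{mom2}
\end{gather}
\end{enumerate}
\end{Lem}

\proofbegin
(i) The first bound follows from the Burkholder--Davis--Gundy inequality. Markov's inequality with a high exponent then gives the second. Next,
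\[
\EE\Bigl(\ee^{-\lambda\int_0^1y_s\dd s}\Bigm|y_0\Bigr)=\exp\Bigl\{-y_0u_1-a\int_0^1u_s\,\dd s\Bigr\},\qquad u'=\lambda-b\Delta u-\frac{u^2}2,\quad u_0=0 .
\]
The function $u$ increases. If $b\Delta\leq1$, then $u'\geq\lambda/2$ as long as $u\leq(\lambda\wedge\sqrt\lambda)/4$. Hence the Laplace transform is at most $\exp\{-(y_0+a/2)(\lambda\wedge\sqrt\lambda)/4\}$. Integration against $\lambda^{p-1}\,\dd\lambda$ gives the bound for $1/v_{i+1}$. The others follow from the Markov property and the second bound.

(ii) Given $Y$, the variable $X_t$ is normal with bounded mean and variance $\int_0^t\ee^{-2\theta(t-s)}Y_s\,\dd s$, and $\Delta\ve_j$ is centred normal with variance at most $\int_{t_{j-1}}^{t_j}Y_s\,\dd s$. By reversibility, $\EE(Y_s^p\mid Y_t)\leq C(1+Y_t)^p$ for all $s,t$. Minkowski's inequality gives the first two claims. The suprema of $|X|$ over unit time intervals have uniformly bounded moments of every order, and $N\geq T$, which gives the third.

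(iii) We have $\omega_i\leq\max_{|j|\leq2}v_{i+j}^{-1}\big/\sum_{|j|\leq2}\xi_{i+j}^2$, and the reciprocal of a $\chi^2_5$ variable has moments of all orders below $5/2$. So the first claim follows from (i) and H\"older's inequality. Note that
\begin{equation}\label{Wsplit}
W_i\leq W_{i'}+\Delta^2\sum_{i'\leq j<i}\ve_j^2,\qquad i'<i .
\end{equation}
Condition on $\cF_{t_{i-k}}$ with $k$ large enough. All conditional $L^r$ norms of $\|Z_i\|+W_i$, and of $\Delta^{-1/2}$ times the supremum in \eqref{mom2}, are bounded by polynomials in $|X_{t_{i-k}}|$, $Y_{t_{i-k}}$ and $W_{i-k+1}$. By H\"older's inequality and (ii), it remains to observe that $\EE[(1+Y_0)^rq(Y_0/\Delta)]\leq CN/n$ for every $r$. This is immediate from the Gamma density.
\proofend

\medskip
We now introduce the \emph{boundary model}. Let $a<1/2$. Let $\nu$ be the $\sigma$-finite shift invariant measure under which $(y_s)_{s\in\RR}$ is the diffusion with generator $a\partial+\frac12y\partial^2$ and marginal measure $y^{2a-1}\dd y$, and, given $y$, the $\ve_i$, $i\in\ZZ$, are independent centred normal with variances $v_i=\int_{i-1}^iy_s\,\dd s$. The unit shift is conservative and ergodic for $\nu$; see the Appendix.

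Lemma \ref{Lem_mom}(i) also holds for $b=\theta=0$, and $\int_0^\infty q(y)y^{2a-1}\dd y<\infty$. Hence $\nu(\omega_0)$ and $\nu(\zeta_0^2)$ are finite. In particular, $\nu$ is $\sigma$-finite on $\sigma(\ve_{-2},\dots,\ve_2)$, and we may condition on any larger $\sigma$-algebra. Put
\begin{equation}\label{J}
\psi^\nu:=\nu(\zeta_0\mid\ve_j:j\in\ZZ),\qquad J=J(a):=\nu\bigl((\psi^\nu)^2\bigr),\qquad \Jor(a):=\nu(\zeta_0^2)=\nu(1/v_0).
\end{equation}
We have $J>0$, because $\nu(\ve_0\omega_0\psi^\nu)=\nu(\ve_0\omega_0\zeta_0)>0$. For $a\geq1/2$ we set $J=\Jor:=1$.

Let $\cW_k:=\sigma(y_s,\ve_j:-k-1\leq s\leq k,\ |j|\leq k)$. For $a<1/2$ and fixed $k$, the law of $(y,\ve)$ under $\PP$ satisfies
\begin{equation}\label{dens}
\dd\PP=\frac{(2b\Delta)^{2a}}{\Gamma(2a)}\,\varrho_\Delta\,\dd\nu\ \text{ on }\cW_k,\qquad
0<\varrho_\Delta\leq2\ee^{-b\Delta y_{-k-1}},\qquad\varrho_\Delta\to1\quad\nu\text{-a.e.}
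\end{equation}
Indeed, by \eqref{Girs} the path $y$ contributes the factor
\[
\exp\Bigl\{-b\Delta(y_{-k-1}+y_k)+(2k+1)ab\Delta-\frac{b^2\Delta^2}2\int_{-k-1}^ky_s\,\dd s\Bigr\}.
\]
The ratio of the variances $v_j$ under $\PP$ and under $\nu$ lies in $[\ee^{-2\theta\Delta},1]$, so each $\ve_j$ contributes a factor which is at most $\ee^{\theta\Delta}$ and tends to $1$. For the same reason the two versions of $\zeta_j$, and of $1/v_j$, differ by a factor $1+O(\Delta)$. This does not affect any limit below.

\section{Construction of the estimator}\label{S_est}

The initial estimator is a weighted LSE:
\[
\widetilde\gamma:=\Bigl(\sum_{i=6}^nw_iZ_iZ_i^\top\Bigr)^{-1}\sum_{i=6}^nw_iZ_iU_i,\qquad w_i:=\frac1{1+U_{i-1}^2+\dots+U_{i-5}^2}.
\]
We improve it by a Newton step with an estimated score. For $k\geq2$ and $\alpha=(\alpha_{-k},\dots,\alpha_k)\in\ZZ_+^{2k+1}$, consider the rational function
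\begin{equation}\label{dict}
x\mapsto\frac{x_0}{1+|x|_k^2}\prod_{|j|\leq k}\Bigl(\frac{x_j^2}{1+|x|_k^2}\Bigr)^{\alpha_j},\qquad |x|_k^2:=\sum_{|j|\leq k}x_j^2 .
\end{equation}
List these functions as $\vp^1,\vp^2,\dots$ in order of non-decreasing $k+\sum_j\alpha_j$, and let $\cD$ be their linear span. Each $\vp\in\cD$ is odd in $x_0$ and even in every other coordinate. We write $\vp_i$ and $\partial_j\vp_i$ for the values of $\vp$ and $\partial\vp/\partial x_j$ at $(\ve_{i+r})_{r\in\ZZ}$. For $\vp^l$ we have $k+\sum_j\alpha_j\leq l+1$, and differentiation gives the pointwise bounds
\begin{equation}\label{env}
(\vp^l_i)^2\leq\omega_i,\qquad|\ve_i\vp_i^l|\leq1,\qquad|\partial_j\vp^l_i|+|\partial_j\partial_{j'}\vp^l_i|\leq Cl^2\omega_i .
\end{equation}

Let $K:=\lceil\log T\rceil$ under (L) and $K:=\lceil\log n\rceil$ under (F). Then $K\to\infty$ and $K=\tO(1)$. Put $\Phi:=(\vp^1,\dots,\vp^K)^\top$ and $\cI:=\{i:2K<i\leq n-2K\}$. From now on, \emph{sums without limits run over $i\in\cI$}. By \eqref{mom1} and $K=o(n)$, the omitted indices are always negligible. Define
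\begin{equation}\label{c}
c:=\Bigl(\sum W_i\bigl(\Phi_i\Phi_i^\top+K^{-1}\omega_i\,\mathrm{Id}\bigr)\Bigr)^{-1}\sum W_i\,\partial_0\Phi_i .
\end{equation}
This vector is a function of $|\ve_1|,\dots,|\ve_n|$, and $\|c\|\leq K^C$ by \eqref{env}.

Let $\widetilde c$, $\widetilde\Phi_i$ and $\partial_0\widetilde\Phi_i$ be obtained by replacing each $\ve_j$, also in $W_i$ and $\omega_i$, by the residual $U_j-\widetilde\gamma^\top Z_j$. Put
\begin{equation}\label{estimator}
\widehat I_n:=\sum Z_iZ_i^\top\,\widetilde c^{\,\top}\partial_0\widetilde\Phi_i,\qquad
\widehat\gamma:=\widetilde\gamma+\widehat I_n^{-1}\sum Z_i\,\widetilde c^{\,\top}\widetilde\Phi_i .
\end{equation}
Our estimator $\widehat\vt_n=(\widehat m_n,\widehat\theta_n)^\top$ is given by
\[
\widehat\theta_n:=-\Delta^{-1}\log(1-\Delta\widehat\gamma_2),\qquad\widehat m_n:=\widehat\gamma_1\widehat\theta_n/\widehat\gamma_2 .
\]
Any undefined expression is set to zero. The construction uses only $\Delta$ and $X_{t_0},\dots,X_{t_n}$.

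\section{Asymptotic behaviour of local functionals}\label{S_lln}

Under (L), let $\Omega_0$ be the whole sample space, let $\mu:=m/\theta$, and put
\begin{equation}\label{LamL}
\Lambda:=\lambda_0\begin{bmatrix}1&-\mu\\-\mu&\mu^2+\kappa\end{bmatrix},\qquad
\kappa:=\frac1{2\theta+b}\Bigl(\frac a{2\theta}+\frac{(2a-1)^+}{2b}\Bigr),
\end{equation}
where $\lambda_0:=2b/(2a-1)$ for $a>1/2$ and $\lambda_0:=(2b)^{2a}/\Gamma(2a)$ for $a\leq1/2$. Under (F), let $\tau:=\inf\{t\geq0:Y_t=0\}$ and $\Omega_0:=\{\tau<T\}$, and put
\begin{equation}\label{LamF}
\Lambda:=\frac1T\int_0^T\begin{bmatrix}1&-X_t\\-X_t&X_t^2\end{bmatrix}\dd\ell_t,\qquad
\ell_t:=\lim_{\delta\downarrow0}\int_0^t\frac{2a\delta}{(Y_s+\delta)^{1+2a}}\,\dd s .
\end{equation}
The process $\ell$ is the local time of $Y$ at zero.

\begin{Lem}\label{Lem_loc}
Under {\rm(F)}, the limit in \eqref{LamF} exists uniformly on $[0,T]$ in probability. Almost surely, $\Lambda$ is positive definite on $\Omega_0$ and zero outside $\Omega_0$.
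\end{Lem}

\proofbegin
Apply It\^o's formula to $2(Y_t+\delta)^{1-2a}/(1-2a)$ and let $\delta\downarrow0$. Since $\EE Y_0^{1-4a}<\infty$, Doob's inequality gives the convergence and the identity
\[
\frac{2(Y_t^{1-2a}-Y_0^{1-2a})}{1-2a}=\ell_t-2b\int_0^tY_s^{1-2a}\,\dd s+2\int_0^tY_s^{1/2-2a}\,\dd L_s .
\]
So $\ell$ is continuous and non-decreasing, and by its definition it vanishes on $[0,\tau]$. From $\tau$ until the first increase of $\ell$, the process $Y^{1-2a}$ is a non-negative supermartingale started at zero, and so it vanishes. The zeros of $Y$ have Lebesgue measure zero, hence $\ell_t>0$ for $t>\tau$. Finally, $2T^2\det\Lambda=\iint(X_s-X_t)^2\,\dd\ell_s\dd\ell_t$. Given $Y$, the measure $\dd\ell$ is non-random and has no atoms, and $X_s\ne X_t$ a.s.\ for $s\ne t$. Fubini's theorem completes the proof.
\proofend

\medskip
We call $F_i$ a \emph{basic functional} if it is one of $\vp_i^2$, $\partial_0\vp_i$, $(\zeta_i-\vp_i)^2$ with a fixed $\vp\in\cD$, or $\omega_{i-3}$, or $1/v_i$, or
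\[
f_i:=\int_{i-1}^if(y_s)\,\dd s,\qquad f(y):=\begin{cases}2a(1+y)^{-1-2a},&a<1/2,\\ y(1+y)^{-2},&a\geq1/2.\end{cases}
\]
All of them are of order $q$. For $a<1/2$ let $\langle F\rangle:=\nu(F_0)$. For $a\geq1/2$, evaluate $F_i$ at $y_s\equiv v_j\equiv v$ and $\ve_j=\sqrt v\,\xi_j$, multiply by $v$, and let $v\to\infty$. The limit $F_i^\infty$ is a square-integrable function of finitely many $\xi_j$, and we put $\langle F\rangle:=\EE F_i^\infty$. In both cases $\langle f\rangle=1$.

Let $a\geq1/2$ and let $F_0$ be $\cW_k$-measurable. Given $y_{i-k-1}=y$, Lemma \ref{Lem_mom} shows that $(1+y)F_i-F_i^\infty$ is bounded in $L^{6/5}$ and tends to zero in probability as $y\to\infty$ and $\Delta\to0$. Also $\PP(y_0\leq M)=O(\Delta^{2a})=o(N/n)$ for fixed $M$. Therefore, for every $p$,
\begin{equation}\label{frozen}
\EE\bigl[(1+Y_{t_{i-k-1}})^p\,|F_i-q(y_{i-k-1})F_i^\infty|\bigr]=o(N/n)\qquad\text{if }a\geq1/2 .
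\end{equation}

\begin{Pro}\label{Pro_LLN}
For every basic functional,
\[
N^{-1}\sum Z_iZ_i^\top F_i\stoch\langle F\rangle\Lambda .
\]
Under {\rm(F)}, also $N^{-1}\sum F_i\mathbf 1_{\{t_i\leq t\}}\stoch\langle F\rangle\ell_t/T$ for each $t\in[0,T]$.
\end{Pro}

\proofbegin
Let $H(x)$ be $1$, $x$ or $x^2$. We first show that
\begin{equation}\label{ratio}
N^{-1}\sum H(X_{t_{i-1}})\bigl(F_i-\langle F\rangle f_i\bigr)\to0\quad\text{in }L^1 .
\end{equation}
By \eqref{mom2}, we may replace $H(X_{t_{i-1}})$ by $H_i:=H(X_{t_{i-k-1}})$ for any fixed $k$.

Let $a\geq1/2$. By \eqref{frozen}, Lemma \ref{Lem_mom}(ii) and the Markov property, it suffices to consider $\sum H_iq(y_{i-k-1})(F_i^\infty-\langle F\rangle)$. Terms more than $2k$ apart are orthogonal, so this sum has second moment $O(N)$.

Let $a<1/2$, and write $G_i$ for the $i$-th shift of a function $G_0$. By ergodicity and the Hahn--Banach theorem, the differences $G_0-G_1$ with $G_0\in L^1(\nu)$ are dense among the functions in $L^1(\nu)$ with integral zero. Given $\eta>0$, we can thus write
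\[
F_0-\langle F\rangle f_0=G_0-G_1+R_0,\qquad\nu(|R_0|)\leq\eta .
\]
By a further approximation, we may assume that $G_0$ is bounded and vanishes for large $y_0$, and that all these functions are $\cW_k$-measurable for some $k$. Then $(G_i)$ is of order $q$. Summation by parts, \eqref{mom1} and \eqref{mom2} give $\EE|\sum H_i(G_i-G_{i+1})|=o(N)$. By Lemma \ref{Lem_mom}(ii), the Markov property and \eqref{dens},
\[
\EE|H_iR_i|\leq C\Delta^{2a}\,\nu\bigl((1+\Delta y_{-k-1})^2\ee^{-b\Delta y_{-k-1}}|R_0|\bigr)\leq C\eta N/n,
\]
with $C$ independent of $k$ and $\eta$. This proves \eqref{ratio}. The argument applies equally to the sums over $t_i\leq t$.

By \eqref{ratio} and \eqref{mom2}, it remains to find the limit of
\begin{equation}\label{refint}
\frac1T\int_0^TH(X_t)\,k_\Delta(Y_t)\,\dd t,\qquad k_\Delta(x):=\frac nNf(x/\Delta).
\end{equation}
For $a<1/2$ we have $k_\Delta(x)=2a\Delta(x+\Delta)^{-1-2a}$. So under (F) both assertions follow from Lemma \ref{Lem_loc}.

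Assume (L). Let $\cA$ be the generator of $(Y,X)$, and put $l:=\log(1/\Delta)$. We choose a function $g_\Delta$ of the first coordinate as follows:
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{lll}
a>1/2:&g_\Delta=0,&k_\Delta-\cA g_\Delta=x(x+\Delta)^{-2},\\
a=1/2:&g_\Delta=2\log(x+\Delta)+\frac1l\log^2(x+\Delta),&k_\Delta-\cA g_\Delta=\frac{\log(1+x/\Delta)}l\Bigl(\frac{2bx}{x+\Delta}-\frac\Delta{(x+\Delta)^2}\Bigr),\\
a<1/2:&g_\Delta=\frac2{1-2a}(x+\Delta)^{1-2a},&k_\Delta-\cA g_\Delta=2bx(x+\Delta)^{-2a}.
\end{array}
\]
Consider the law of $Y_0$ weighted by any power of $1+x$. For this measure, $g_\Delta$ converges in $L^2$, and $k_\Delta-\cA g_\Delta$ converges in $L^1$, to $1/x$, $2b$ and $2bx^{1-2a}$ respectively. The integral of $xg_\Delta'(x)^2$ is $O(l)$ if $a=1/2$ and $O(1)$ otherwise, hence it is $o(T)$. It\^o's formula for $g_\Delta(Y)H(X)$ and Lemma \ref{Lem_mom}(ii) show that \eqref{refint} equals
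\[
\frac1T\int_0^T\bigl[(k_\Delta-\cA g_\Delta)H-g_\Delta\cA H\bigr](Y_t,X_t)\,\dd t
\]
up to an error tending to zero in $L^1$. They also show that the integrand may be replaced by its limit as $\Delta\to0$.

Time averages of any function of $(Y,X)$ that is integrable under the stationary law converge a.s.\ to its stationary mean \cite{BDLP2}, \cite[Theorem 2.5]{BDLP}. Here the convergence also holds in $L^1$, since the integrands are uniformly integrable in $t$ by Lemma \ref{Lem_mom}(ii). Thus \eqref{refint} converges in $L^1$ to a constant, which is the limit of its mean. Now $\EE(X_t\mid Y)=\mu+O(\ee^{-\theta t})$, and reversibility gives
\[
\EE\bigl((X_t-\mu)^2\mid Y_t\bigr)=\frac{Y_t+a/(2\theta)}{2\theta+b}+O\bigl(\ee^{-2\theta t}(1+Y_t)\bigr).
\]
Moreover, $\EE k_\Delta(Y_0)\to\lambda_0$ and $\EE[Y_0k_\Delta(Y_0)]\to\mathbf 1_{\{a>1/2\}}$. This yields \eqref{LamL}.
\proofend

\section{Local approximation of the score}\label{S_score}

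Each $\psi_i$ depends on the whole sample. To bound the information from above, we must show that distant observations add nothing in the limit. We prove more: even the distant values of the volatility add nothing. Let $\cH_k:=\sigma(y_{-k-1},y_k,\ve_{-k},\dots,\ve_k)$ for $k\geq2$.

\begin{Pro}\label{Pro_forget}
If $a<1/2$, then $\nu(\zeta_0\mid\cH_k)\to\psi^\nu$ in $L^2(\nu)$ as $k\to\infty$.
\end{Pro}

\proofbegin
Let $\nu^\ve$ be the conditional law of $y$ given the whole sequence $\ve$. It is a probability measure. Let $P_j(u,u')$ be the joint density of $(y_j,\ve_j)$ given $y_{j-1}=u$, evaluated at $u'$ and the observed $\ve_j$. It is strictly positive for $u,u'>0$. By the Markov property and Bayes' formula, for integers $r<s$ the vector $(y_r,\dots,y_s)$ has a $\nu^\ve$-density of the form
\begin{equation}\label{gibbs}
h_-(y_r)\prod_{j=r+1}^sP_j(y_{j-1},y_j)\;h_+(y_s),
\end{equation}
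with functions $h_\pm$ depending on $\ve$, $r$ and $s$.

Take independent copies $y,y'$ under $\nu^\ve$, and put
\[
\rho_j:=\frac{|P_j(y_{j-1},y_j)P_j(y'_{j-1},y'_j)-P_j(y_{j-1},y'_j)P_j(y'_{j-1},y_j)|}{P_j(y_{j-1},y_j)P_j(y'_{j-1},y'_j)+P_j(y_{j-1},y'_j)P_j(y'_{j-1},y_j)}<1 .
\]
Condition on the unordered pairs $\{y_j,y_j'\}$, $r\leq j\leq s$. This fixes the $\rho_j$ and the products $h_-(y_r)h_-(y_r')$ and $h_+(y_s)h_+(y_s')$. Only the signs $\sigma_j$ of $y_j-y_j'$ remain random. By \eqref{gibbs}, the variables $\sigma_r$ and $\sigma_{j-1}\sigma_j$, $r<j\leq s$, are conditionally independent, $\sigma_r$ is uniform, and the mean of $\sigma_{j-1}\sigma_j$ is $\pm\rho_j$. Hence the conditional laws of $(\sigma_r,\sigma_s)$ and $(\sigma_r,-\sigma_s)$ are at total variation distance $\prod_{j=r+1}^s\rho_j$. These two sign vectors select $(y_r,y_s)$ and $(y_r,y_s')$, respectively, and under $\nu^\ve\otimes\nu^\ve$ the latter pair has independent components. So, if $\beta_{r,s}(\ve)$ denotes the total variation distance between the $\nu^\ve$-law of $(y_r,y_s)$ and the product of its marginals, then
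\begin{equation}\label{beta}
\beta_{r,s}(\ve)\leq(\nu^\ve\otimes\nu^\ve)\Bigl(\prod_{j=r+1}^s\rho_j\Bigr).
\end{equation}

The $\sigma$-finite measure $\nu(\dd\ve)\nu^\ve(\dd y)\nu^\ve(\dd y')$ is shift invariant. The function $\omega_0$ is positive and integrable for it, and $\sum_{j\geq0}\omega_j=\infty$ a.e., because this holds under $\nu$. So the shift is conservative for this measure too, and the forward and backward ergodic sums of every strictly positive function diverge a.e.\ \cite[Section 1.1]{Aar}. Apply this to $1-\rho_0$. By \eqref{beta} and dominated convergence,
\[
\beta_{0,k}(\ve)+\beta_{-k-1,-1}(\ve)\to0\qquad\text{for a.e.\ }\ve .
\]

Under $\nu^\ve$, the Markov property at times $0$ and $-1$ shows that this sum bounds the distance between the law of $(y_{-k-1},v_0,y_k)$ and the product of its three marginals. After truncating $\zeta_0=\ve_0/v_0$, we conclude that $\nu^\ve(\zeta_0\mid y_{-k-1},y_k)\to\nu^\ve(\zeta_0)=\psi^\nu$ in $L^2(\nu^\ve)$. The squared distance is at most $\nu^\ve(\zeta_0^2)$, which is integrable in $\ve$. So the convergence holds in $L^2(\nu)$. Finally, $\nu^\ve(\zeta_0\mid y_{-k-1},y_k)=\nu(\zeta_0\mid\cH_k)$ by the Markov property.
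\proofend

\begin{Pro}\label{Pro_local}
For every $\eta>0$ there exists $\vp\in\cD$, not depending on $n$, such that
\[
|\langle\vp^2\rangle-J|\leq\eta,\qquad|\langle\partial_0\vp\rangle-J|\leq\eta,\qquad
\limsup_{n\to\infty}\frac1N\sum\EE\bigl[W_i(\psi_i-\vp_i)^2\bigr]\leq\eta .
\]
\end{Pro}

\proofbegin
Suppose that $\vp$ depends only on $x_{-k},\dots,x_k$, and put
\[
d_i:=\EE(\zeta_i-\vp_i\mid y_{i-k-1},y_{i+k},\ve_{i-k},\dots,\ve_{i+k}).
\]
By the Markov property, adding all the other $\ve_j$ to the condition does not change $d_i$. Hence $\psi_i-\vp_i=\EE(d_i\mid\ve_1,\dots,\ve_n)$. For $|j|\leq k$, Jensen's and H\"older's inequalities and Lemma \ref{Lem_mom} give $\EE(\ve_{i+j}^2d_i^2)\leq\EE[\ve_{i+j}^2(\zeta_i-\vp_i)^2]=O(1)$. Now use Jensen's inequality, \eqref{Wsplit} with $i'=i-k$, and Lemma \ref{Lem_mom}(ii). We obtain
\begin{equation}\label{genie}
\EE\bigl[W_i(\psi_i-\vp_i)^2\bigr]\leq\EE(W_id_i^2)\leq C\EE\bigl[(1+Y_{t_{i-k-1}})d_i^2\bigr]+O(\Delta^2),
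\end{equation}
where $C$ depends neither on $k$ nor on $\vp$.

If $a\geq1/2$, take $\vp(x):=(2k-1)x_0/(1+|x|_k^2)$. Elementary $\chi^2$ moments give
\[
\langle\vp^2\rangle=\langle\partial_0\vp\rangle=\frac{2k-1}{2k+1},\qquad\langle(\zeta-\vp)^2\rangle=\frac2{2k+1}.
\]
By Jensen's inequality and \eqref{frozen}, the right side of \eqref{genie} is at most $(C/k+o(1))N/n$. It remains to take $k$ large.

Let $a<1/2$. Since $\EE(d_i^2\mid y_{i-k-1})=O(q(y_{i-k-1}))$, we have $\EE(Y_{t_{i-k-1}}d_i^2)=O(\Delta)=o(N/n)$. By \eqref{dens} and dominated convergence,
\[
\frac nN\EE d_i^2=\lambda_0\,\nu\biggl(\frac{\nu((\zeta_0-\vp_0)\varrho_\Delta\mid\cH_k)^2}{\nu(\varrho_\Delta\mid\cH_k)}\biggr)+o(1)
\to\lambda_0\,\nu\bigl((\nu(\zeta_0\mid\cH_k)-\vp_0)^2\bigr),
\]
where $\lambda_0=(2b)^{2a}/\Gamma(2a)$; a dominating function is $2\nu((\zeta_0-\vp_0)^2\mid\cH_k)$. By Proposition \ref{Pro_forget}, the limit tends to $\lambda_0\nu((\psi^\nu-\vp_0)^2)$ as $k\to\infty$ with $\vp$ fixed. Gaussian integration by parts gives $\langle\partial_0\vp\rangle=\nu(\vp_0\zeta_0)=\nu(\vp_0\psi^\nu)$. All three assertions therefore follow once $\psi^\nu$ is shown to lie in the $L^2(\nu)$ closure of $\cD$.

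The function $\psi^\nu$ is the $L^2(\nu)$ limit of $\nu(\zeta_0\mid\ve_{-k},\dots,\ve_k)$, which is odd in $\ve_0$ and even in the other variables. The latter can be approximated by continuous functions with these symmetries and compact support in $\{x_0\ne0\}$. Such a function equals $x_0/(1+|x|_k^2)$ times a continuous function of the point $(x_j^2/(1+|x|_k^2))_{|j|\leq k}$ of a compact simplex. The Weierstrass theorem and $\nu(\omega_0)<\infty$ complete the proof.
\proofend

\section{Consistency of the initial estimator and of the estimated score}\label{S_cons}

\begin{Lem}\label{Lem_init}
On $\Omega_0$ we have $\sqrt N(\widetilde\gamma-\gamma)=\OP(1)$.
\end{Lem}

\proofbegin
By \eqref{reg}, for $1\leq j\leq5$ the norm $\|Z_{i-j}\|$ is bounded both by $\|Z_i\|+\Delta\sum_{r=1}^5|U_{i-r}|$ and by $C(\|Z_i\|+\Delta\sum_{r=1}^5|\ve_{i-r}|)$. Hence
\[
C^{-1}\|Z_i\|^{-2}\omega_{i-3}\leq w_i\leq C\|Z_i\|^2\omega_{i-3}.
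\]
The sign martingale $\sum_{i=6}^nw_iZ_i\ve_i$ thus has second moment $O(N)$, by \eqref{mom1}. For unit vectors $u$, the Cauchy--Schwarz inequality gives
\[
\sum_{i=6}^nw_i(u^\top Z_i)^2\geq\frac{\bigl(\sum\omega_{i-3}(u^\top Z_i)^2\bigr)^2}{C\sum\omega_{i-3}\|Z_i\|^4}.
\]
By Proposition \ref{Pro_LLN} and \eqref{mom1}, the inverse of $\sum_{i=6}^nw_iZ_iZ_i^\top$ is $\OP(1/N)$ on $\Omega_0$.
\proofend

\medskip
For $u\in\RR^2$, an argument $u$ will indicate that every $\ve_j$ is replaced by $\ve_j-u^\top Z_j/\sqrt N$, the residual at $\gamma+u/\sqrt N$. For $\vp\in\cD$ put
\[
M^\vp(u):=\frac1{\sqrt N}\sum Z_i\vp_i(u),\qquad D^\vp(u):=\frac1N\sum Z_iZ_i^\top\partial_0\vp_i(u).
\]

\begin{Lem}\label{Lem_Taylor}
Uniformly in $\vp\in\{\vp^1,\dots,\vp^K\}$ and in $u$ from a bounded set, $M^\vp(0)$ and $D^\vp(0)$ are $\tO(1)$, and
\[
c(u)-c,\qquad D^\vp(u)-D^\vp(0),\qquad M^\vp(u)-M^\vp(0)+D^\vp(0)u
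\]
are $\tO(N^{-1/2})$. This statement and \eqref{ZW} remain true if the observations are generated by \eqref{reg} from the same $\ve$, but with a non-random parameter $\gamma+O(N^{-1/2})$ in place of $\gamma$.
\end{Lem}

\proofbegin
The residuals differ from the $\ve_j$ by at most some $\delta=\tO(N^{-1/2})$. If $\delta\leq1$, then $\omega_i(u)/\omega_i$ and $W_i(u)/W_i$ are $1+O(\delta)$. By \eqref{env}, the entries of $\Phi_i\Phi_i^\top$ and $\partial_0\Phi_i$ change by at most $K^C\delta\omega_i$. After division by $\sum W_i\omega_i$, the matrix in \eqref{c} is at least $K^{-1}\mathrm{Id}$. This gives the bound for $c(u)$. The bounds for $D^\vp$ follow from $\sum\omega_i=\OP(N)$. By Taylor's formula and \eqref{env},
\[
M^\vp(u)=M^\vp(0)-\sum_{|j|\leq2K}\Bigl(\frac1N\sum Z_iZ_{i+j}^\top\,\partial_j\vp_i\Bigr)u+\tO(N^{-1/2}).
\]
For $j\ne0$, the function $\partial_j\vp_i$ is odd in $\ve_i$ and in $\ve_{i+j}$, and even in the other variables. Neither $Z_i$ nor $Z_{i+j}$ involves a sign with index $i\vee(i+j)$ or larger. So the inner sum is a sign martingale. Insert the indicator of $\|Z_i\|\vee\|Z_{i+j}\|\leq N^\eta$, which equals one for all $i,j$ with probability tending to one. The second moment of the sum is then at most $K^CN^{1+4\eta}$. Hence the terms with $j\ne0$ contribute $\tO(N^{-1/2})$. The same argument bounds $M^\vp(0)$.

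The recursion \eqref{reg} is stable, so a change of $\gamma$ by $O(N^{-1/2})$ changes each $Z_i$ by at most $CN^{-1/2}\max_j\|Z_j\|$. The above proof and that of \eqref{ZW} therefore still apply.
\proofend

\begin{Pro}\label{Pro_score}
Let $\chi:=c^\top\Phi$. Then $\EE\|M^\chi(0)-S_n\|^2\to0$ and $D^\chi(0)\stoch J\Lambda$.
\end{Pro}

\proofbegin
Put $E_i:=\partial_0\Phi_i-\zeta_i\Phi_i$, and let $\Pi_i$ be $W_i$ or an entry of $Z_iZ_i^\top$. By Gaussian integration by parts, $\Pi_iE_i$ has mean zero given $Y$ and all $\ve_j$, $j\ne i$. It does not involve $\ve_j$ for $j>i+2K$. So terms more than $2K$ apart are orthogonal, and \eqref{env} and \eqref{mom1} give
\begin{equation}\label{stein}
\EE\Bigl\|\sum\Pi_iE_i\Bigr\|^2\leq K^CN .
\end{equation}

Take $\vp$ from Proposition \ref{Pro_local}. For large $n$ we have $\vp=c_0^\top\Phi$, where $\|c_0\|$ does not depend on $n$. The vector $c$ minimizes
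\[
e\mapsto\sum W_i\bigl((e^\top\Phi_i)^2-2e^\top\partial_0\Phi_i+K^{-1}\omega_i\|e\|^2\bigr).
\]
Comparing $c$ with $c_0$, we get
\[
\sum W_i(\chi_i-\zeta_i)^2\leq\sum W_i(\vp_i-\zeta_i)^2+\frac{\|c_0\|^2}K\sum W_i\omega_i+2(c-c_0)^\top\sum W_iE_i .
\]
The last two terms have expectation $o(N)$, by \eqref{mom1}, \eqref{stein} and $\|c\|\leq K^C$. The variables $W_i$, $\chi_i$ and $\vp_i$ are functions of $\ve_1,\dots,\ve_n$. So, after taking expectations and subtracting $\sum\EE[W_i(\psi_i-\zeta_i)^2]$, we may replace $\zeta_i$ by its conditional mean $\psi_i$ on both sides. As $\eta$ is arbitrary,
\begin{equation}\label{oracle}
\sum\EE\bigl[W_i(\chi_i-\psi_i)^2\bigr]=o(N).
\end{equation}
Since $c$ is $\cG$-measurable, $M^\chi(0)-S_n$ is a sign martingale. The first assertion follows from \eqref{ZW} and \eqref{oracle}.

By \eqref{stein},
\[
D^\chi(0)-D^\vp(0)=N^{-1}\sum Z_iZ_i^\top(\chi_i-\vp_i)\zeta_i+\oP(1).
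\]
The variables $(\chi_i-\vp_i)^2$ are $\cG$-measurable. By the Cauchy--Schwarz inequality, \eqref{ZW}, \eqref{mom1} and \eqref{oracle}, the main term has $L^1$ norm at most $C\sqrt\eta+o(1)$. Finally, $D^\vp(0)\stoch\langle\partial_0\vp\rangle\Lambda$ by Proposition \ref{Pro_LLN}. Let $\eta\downarrow0$.
\proofend

\section{Asymptotic behaviour of the likelihood ratio}\label{S_LAMN}

Let $\PP_{n,\vt}$ be the law of $(X_{t_1},\dots,X_{t_n})$. In this section $a$ and $b$ are regarded as known, which can only lower the efficiency bound.

\begin{Thm}\label{Thm_LAMN}
Under {\rm(L)} or {\rm(F)}, for every $h\in\RR^2$,
\begin{equation}\label{LAMN}
\log\frac{\dd\PP_{n,\vt+h/\sqrt N}}{\dd\PP_{n,\vt}}(X_{t_1},\dots,X_{t_n})=h^\top S_n-\frac J2\,h^\top\Lambda h+\oP(1).
\end{equation}
Moreover, $(S_n,\Lambda)\distr((J\Lambda)^{1/2}\cN,\Lambda)$, where $\cN$ is a two-dimensional standard normal vector independent of $\Lambda$.
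\end{Thm}

\proofbegin
Fix $\eta\in(0,1)$ and take $\vp$ from Proposition \ref{Pro_local}. By \eqref{ZW},
\begin{equation}\label{close}
\limsup_{n\to\infty}\EE\|S_n-M^\vp(0)\|^2\leq C\eta .
\end{equation}

We begin with the limit law. By \eqref{close}, it suffices to prove it for $M^\vp(0)$, with $\langle\vp^2\rangle$ in place of $J$. This sign martingale has increments which are uniformly $\tO(N^{-1/2})$, and its predictable quadratic variation tends to $\langle\vp^2\rangle\Lambda$ by Proposition \ref{Pro_LLN}. Under (L), the martingale central limit theorem gives the claim.

Under (F), fix a partition $0=\tau_0<\dots<\tau_R=T$. Let $X^{(r)}$ be the last observation not later than $\tau_r$, and put $A_r:=N^{-1/2}\sum\vp_i\mathbf 1_{\{\tau_{r-1}<t_i\leq\tau_r\}}$. Given $\cG$, all these variables are affine forms in the independent signs, and the largest coefficient of a sign tends to zero in probability. Their conditional covariances converge in probability:
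\begin{itemize}
\item those of the $X^{(r)}$ converge to the covariances of the $X_{\tau_r}$ given $Y$;
\item the $A_r$ are uncorrelated, and their variances tend to $\langle\vp^2\rangle(\ell_{\tau_r}-\ell_{\tau_{r-1}})/T$ by Proposition \ref{Pro_LLN};
\item the mixed covariances are bounded by $\Delta N^{-1/2}\sum|\ve_i\vp_i|=O(N^{-1/2})$, by \eqref{env}.
\end{itemize}
By Lindeberg's theorem, jointly with $Y$ and $(X_{\tau_r})_r$, the $A_r$ converge in law to variables which, given $(Y,X)$, are independent centred normal with these variances. The difference between $M^\vp(0)$ and $\sum_{r=1}^R(1,-X^{(r-1)})^\top A_r$ is a sign martingale. Its quadratic variation is at most $\OP(1)$ times the squared modulus of continuity of $X$ at the mesh of the partition plus $\Delta$. Also, $\Lambda$ is the limit of its Riemann--Stieltjes sums. Letting the mesh tend to zero and using Lenglart's inequality proves the claim.

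We turn to \eqref{LAMN}. The parameter $\vt+h/\sqrt N$ corresponds to $\gamma+h_n/\sqrt N$ with $h_n\to h$. For $t\in[0,1]$, let $p_t$ be the density of the observations generated by \eqref{reg} from the original noise $\ve$ and the parameter $\gamma+th_n/\sqrt N$. The law $\PP_{n,\vt+h/\sqrt N}$ differs from the one with density $p_1$ only in that each $v_i$ is multiplied by $1+O(\Delta/\sqrt N)$. Given $Y$, the squared Hellinger distance is thus $O(n\Delta^2/N)=O(\Delta)$. So the two laws merge in total variation, and it suffices to study $p_1/p_0$.

The density of $(\ve_1,\dots,\ve_n)$ is a positive Gaussian mixture. It is continuously differentiable, because the $1/v_i$ have all moments, and its logarithmic partial derivatives are $-\psi_i$. The map from the observations to the residuals has Jacobian $\Delta^{-n}$ for every parameter. Hence $\partial_tp_t=S(t)p_t$, where $S(t)$ is $h_n^\top S_n$ computed from the residuals at $\gamma+th_n/\sqrt N$. Write $\EE_t$ for expectation under $p_t$. By \eqref{ZW} and \eqref{mom1}, $\EE_tS(t)^2\leq C$.

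Let $Q$ and $V$ be the statistics $h_n^\top M^\vp$ and $h_n^\top D^\vp h_n$ computed from the residuals at $\gamma$. They do not depend on $t$. Under $p_t$, these residuals correspond to $u=-th_n$ in Lemma \ref{Lem_Taylor}. Thus, under $p_t$,
\[
S(t)-Q+tV=h_n^\top\bigl(S_n-M^\vp(0)\bigr)+\oP(1),
\]
where the right side is formed with the true noise, and \eqref{close} still holds. Fix $M>0$ and let $A:=\{|Q|\leq M,\ |V|\leq M\}$. On $A$ the left side is bounded in $L^2$, uniformly in $t$ and $n$. Therefore
\[
\limsup_{n\to\infty}\int_0^1\EE_t\bigl(|S(t)-Q+tV|\mathbf 1_A\bigr)\,\dd t\leq C\sqrt\eta .
\]
Now integrate the identity
\[
\partial_t\bigl(p_t\ee^{-tQ+t^2V/2}\bigr)=(S(t)-Q+tV)\,p_t\ee^{-tQ+t^2V/2}
\]
over $[0,1]\times A$. This gives
\[
\limsup_{n\to\infty}\EE_0\Bigl(\mathbf 1_A\Bigl|\frac{p_1}{p_0}\ee^{-Q+V/2}-1\Bigr|\Bigr)\leq C\ee^{2M}\sqrt\eta .
\]
Under $p_0$, the variable $Q$ is close to $h^\top S_n$ by \eqref{close}, and $V\stoch\langle\partial_0\vp\rangle h^\top\Lambda h$ with $|\langle\partial_0\vp\rangle-J|\leq\eta$. In particular, $\limsup_n\PP(A^c)\to0$ as $M\to\infty$, uniformly in $\eta$. Letting first $\eta\downarrow0$ and then $M\to\infty$ proves \eqref{LAMN}.
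\proofend

\begin{Rem}
By Proposition \ref{Pro_score}, one may replace $J\Lambda$ in \eqref{LAMN} by $D^\chi(0)$, which is a function of the data and $\vt$. So the experiment is locally asymptotically normal under (L). Under (F) it is locally asymptotically mixed normal, with an information matrix that vanishes outside $\Omega_0$.
\proofend
\end{Rem}

\section{Asymptotic behaviour of the estimator}\label{S_main}

\begin{Thm}\label{Thm_main}
Under {\rm(L)} or {\rm(F)}, on the event $\Omega_0$,
\begin{equation}\label{central}
N^{-1}\widehat I_n\stoch J\Lambda,\qquad\sqrt N(\widehat\vt_n-\vt)=(J\Lambda)^{-1}S_n+\oP(1).
\end{equation}
Conditionally on $\Omega_0$, the vector $\widehat I_n^{1/2}(\widehat\vt_n-\vt)$ is asymptotically standard normal. More explicitly:
\begin{enumerate}
\item[\rm(i)] Under {\rm(L)}, with $\mu$, $\kappa$ and $\lambda_0$ as in \eqref{LamL},
\[
\sqrt N\begin{bmatrix}\widehat m_n-m\\\widehat\theta_n-\theta\end{bmatrix}\distr
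\cN_2\left(0,\ \frac1{J(a)\lambda_0\kappa}\begin{bmatrix}\mu^2+\kappa&\mu\\\mu&1\end{bmatrix}\right).
\]
\item[\rm(ii)] Under {\rm(F)}, conditionally on the event that $Y$ reaches zero before time $T$,
\[
\Delta^{a-1/2}\begin{bmatrix}\widehat m_n-m\\\widehat\theta_n-\theta\end{bmatrix}\distr
\left(J(a)\int_0^T\begin{bmatrix}1&-X_t\\-X_t&X_t^2\end{bmatrix}\dd\ell_t\right)^{-1/2}\cN,
\]
where $\cN$ is standard normal and independent of $(Y,X)$. On the complementary event, no estimator is consistent at two different values of $\vt$.
\end{enumerate}
\end{Thm}

\proofbegin
By Lemma \ref{Lem_init}, $\widetilde u:=\sqrt N(\widetilde\gamma-\gamma)$ is $\OP(1)$ on $\Omega_0$. Lemma \ref{Lem_Taylor} and $\|c\|\leq K^C$ give there
\[
N^{-1}\widehat I_n=D^\chi(0)+\oP(1),\qquad
N^{-1/2}\sum Z_i\,\widetilde c^{\,\top}\widetilde\Phi_i=M^\chi(0)-D^\chi(0)\widetilde u+\oP(1).
\]
Insert these in \eqref{estimator} and use Proposition \ref{Pro_score}. The terms with $\widetilde u$ cancel, and $\sqrt N(\widehat\gamma-\gamma)=(J\Lambda)^{-1}S_n+\oP(1)$. The derivative of the map $\gamma\mapsto\vt$ tends to the identity locally uniformly, so \eqref{central} follows. The limit laws now follow from Theorem \ref{Thm_LAMN}. Conditioning on $\Omega_0=\{\det\Lambda>0\}$ is permitted because $\Lambda$ does not depend on $n$.

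Under (F), outside $\Omega_0$ we have $\inf_{t\leq T}Y_t>0$ a.s. Given such a path of $Y$, Girsanov's theorem shows that the laws of $(X_t)_{t\leq T}$ for different $\vt$ are equivalent. A sequence of statistics cannot converge in probability to different constants under equivalent measures.
\proofend

\begin{Rem}
Together with Theorem \ref{Thm_LAMN}, the expansion \eqref{central} is the classical characterization of an asymptotically efficient estimator in the sense of the convolution theorem; see Le Cam and Yang \cite[Chapter 6]{LY}. Under (F) this is understood conditionally on $\Lambda$, on $\Omega_0$. The bound was derived with $a$ and $b$ known, and $\widehat\vt_n$ does not use them, so knowing them brings no gain.

For $a>1/2$, the covariance matrix in (i) is the inverse of the stationary mean of $(1,-X)^\top(1,-X)/Y$. This is the matrix $\Sigma_2^{\mathrm{MLE}}$ of \cite[Theorem 7.2]{BDLP}. For $a\leq1/2$ we have $N/T\to\infty$, so the LSE of \cite[Theorem 8.3]{BDLP} has relative efficiency zero.
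\proofend
\end{Rem}

If the path of $Y$ were observed as well, \eqref{reg} would be a Gaussian regression with information $\sum_{i=1}^nZ_iZ_i^\top/v_i$. By Proposition \ref{Pro_LLN}, this matrix divided by $N$ tends to $\Jor(a)\Lambda$. Thus $J(a)/\Jor(a)$ is the fraction of the information that survives when $Y$ is hidden. It equals one for $a\geq1/2$. For $a<1/2$ we have no closed form for $J(a)$, but the following holds.

\begin{Thm}\label{Thm_cost}
For $0<a<1/2$,
\[
0<J(a)<\Jor(a)=\Gamma(2a)\int_0^\infty u\,\bigl(u\sinh(u/2)\bigr)^{-2a}\,\dd u .
\]
The ratio $J(a)/\Jor(a)$ tends to $1$ as $a\uparrow1/2$, and to $1/2$ as $a\downarrow0$.
\end{Thm}

\proofbegin
Integrating \eqref{PY1} against $y^{2a-1}\dd y$ gives
\begin{equation}\label{lapl}
\nu(\ee^{-u^2v_0/2})=\Gamma(2a)\bigl(u\sinh(u/2)\bigr)^{-2a},\qquad u>0 .
\end{equation}
The formula for $\Jor$ follows from $1/v=\int_0^\infty u\ee^{-u^2v/2}\dd u$. Revealing $y_{-1}$ and $y_0$ can only reduce the prediction error of $\zeta_0$, so
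\begin{equation}\label{gap}
\Jor-J=\nu\bigl((\zeta_0-\psi^\nu)^2\bigr)\geq\nu\bigl(\operatorname{Var}(\zeta_0\mid\ve_0,y_{-1},y_0)\bigr).
\end{equation}
By \eqref{PY2}, the law of $v_0$ given $y_{-1}$ and $y_0$ is not degenerate. Conditioning also on $\ve_0$ multiplies it by a positive density. Hence the right side of \eqref{gap} is positive.

Let $a\uparrow1/2$, and take $\vp(x)=(2k-1)x_0/(1+|x|_k^2)$. The estimates of Lemma \ref{Lem_mom}(i) are uniform in $a\in[1/4,1/2]$. As in the derivation of \eqref{frozen}, the functions
\[
(1+y)\,\nu\bigl((\zeta_0-\vp_0)^2\mid y_{-k-1}=y\bigr)\quad\text{and}\quad(1+y)\,\nu(\zeta_0^2\mid y_{-k-1}=y)
\]
are bounded, and tend to $2/(2k+1)$ and to $1$ as $y\to\infty$, uniformly in these $a$. The measure $q(y)y^{2a-1}\dd y$ has bounded mass on bounded intervals, while its total mass tends to infinity. Since $\Jor-J\leq\nu((\zeta_0-\vp_0)^2)$, we get $\limsup(1-J/\Jor)\leq2/(2k+1)$ for every $k$.

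Let $a\downarrow0$. Put $\nu':=2a\nu$, $w:=v_0/a^2$ and $x:=\ve_0/a$. By \eqref{lapl}, $\nu'(\ee^{-u^2w/2})\to\ee^{-u}$. As $\sinh s\geq s\ee^{s/2}/2$, these functions are dominated by $C(1\vee u^{-1/2})\ee^{-u/2}$ for $a\leq1/8$. Consequently $2a^3\Jor=\nu'(1/w)\to1$. By Fourier inversion, the density of $x$ under $\nu'$ converges uniformly to the standard Cauchy density. For smooth compactly supported $g$, expanding $\nu'((a\psi^\nu-g(x))^2)\geq0$ gives
\[
2a^3J\geq\nu'\bigl(2g'(x)-g(x)^2\bigr).
\]
In the limit, the supremum of the right side over $g$ is the Fisher information $1/2$ of the Cauchy law. So $\liminf2a^3J\geq1/2$.

For the converse, let $E_a:=\{y_{-1}\leq a^2,\ y_0\leq a^2\}$. We have $\nu'(y_{-1}\leq a^2)=a^{4a}\to1$. Given $y_{-1}=y$, the law of $y_0$ dominates $\ee^{-2y}$ times the Gamma law with shape $2a$ and rate $2$. Hence $\nu'(E_a)\to1$. For $z\leq4a^2$,
\[
I_{2a-1}(z)=\frac{(z/2)^{2a-1}}{\Gamma(2a)}\bigl(1+O(z^2/a)\bigr).
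\]
Thus \eqref{PY2} with $s=u/(2a)$ shows that $\nu(\ee^{-u^2w/2}\mid y_{-1},y_0)\to\ee^{-u}$, uniformly on $E_a$.

If $w$ has law $\pi$ and $x$ is centred normal with variance $w$, the mean conditional variance of $x/w$ given $x$ is
\[
\int_\RR\Bigl(m_2(x)-\frac{m_1(x)^2}{m_0(x)}\Bigr)\dd x,\qquad m_j(x):=\int(x/w)^j\,\mathrm n_w(x)\,\pi(\dd w),
\]
where $\mathrm n_w$ is the centred normal density with variance $w$. For $x\ne0$, the integrands defining $m_j(x)$ are bounded and continuous in $w$. By Fatou's lemma, this mean conditional variance is lower semicontinuous under weak convergence of $\pi$. For our limit law, $\EE(1/w)=1$ and $x$ is Cauchy, so its value is $1-1/2$. Now \eqref{gap} gives $\liminf2a^3(\Jor-J)\geq1/2$. Therefore $J/\Jor\to1/2$.
\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Facts on squared Bessel processes}

Let $y$ have generator $a\partial+\frac12y\partial^2$, so that $4y$ is a squared Bessel process of dimension $4a$. Its transition densities are strictly positive, and $y^{2a-1}\dd y$ is a reversible measure. Given $y_0$, the variable $y_1$ has the Gamma law with rate $2$ and shape $2a+P$, where $P$ is Poisson with mean $2y_0$.

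For $a<1/2$ the transition densities at time $t$ are of order $t^{-2a}$ as $t\to\infty$, which is not summable. So the chain $(y_j)_{j\in\ZZ}$ is Harris recurrent, and so is the chain $((y_{j-1+s})_{s\in[0,1]},\ve_j)_{j\in\ZZ}$. For such a chain, the shift is conservative and ergodic under the $\sigma$-finite stationary path measure (Harris and Robbins \cite{HR}).

The following formulas are from Pitman and Yor \cite{PY}, rewritten in our normalization. On $[0,t]$, the law of the CIR process with parameters $(a,\beta)$ has density
\begin{equation}\label{Girs}
\exp\Bigl\{-\beta(y_t-y_0-at)-\frac{\beta^2}2\int_0^ty_s\,\dd s\Bigr\}
\end{equation}
with respect to the law of $y$ with the same initial value. For $v:=\int_0^1y_r\,\dd r$ and $u,s>0$,
\begin{align}
\EE(\ee^{-u^2v/2}\mid y_0)&=\bigl(\cosh(u/2)\bigr)^{-2a}\exp\{-y_0u\tanh(u/2)\},\label{PY1}\\
\EE(\ee^{-2s^2v}\mid y_0,y_1)&=\frac s{\sinh s}\,\ee^{2(y_0+y_1)(1-s\coth s)}\,
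\frac{I_{2a-1}\bigl(4\sqrt{y_0y_1}\,s/\sinh s\bigr)}{I_{2a-1}\bigl(4\sqrt{y_0y_1}\bigr)},\label{PY2}
\end{align}
where $I_{2a-1}$ is the modified Bessel function of the first kind.

\end{document}
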